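\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\per}{\textrm{per}}
\newcommand{\Gap}{\textrm{Gap}}
\newcommand{\Var}{\mathbb{V}\textrm{ar}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large \textbf{A Population Markov Chain for Computing Permanents Without Annealing}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the approximation of the permanent of a binary $n\times n$ matrix, by sampling the perfect matchings of a bipartite graph. The established polynomial-time algorithms run a Markov chain whose weights depend on the graph and are learned along a cooling schedule. We show that a population of interacting particles needs neither the schedule nor a learning phase. Our algorithm is a single reversible Metropolis chain on $N=\mathcal{O}(n^2\log(n))$ matchings. It makes the local moves of Jerrum and Sinclair, and its energy is a sum of squares whose parameters depend on $n$ alone. We prove that it mixes in polynomial time, from every initial state, on every bipartite graph that has a perfect matching. At equilibrium, with high probability, at least half of the particles are perfect matchings, and these are independent and exactly uniform. We also prove a Hoeffding-type inequality for the weights that the particles generate. Finally, we show that the population size is optimal, up to logarithmic factors, among chains of this form.
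\end{abstract}

\section{Introduction}

Let $A=(A_{ij})$ be a binary $n\times n$ matrix. Let $G=(U,V,E)$ be the bipartite graph with $U=\{u_1,\dots,u_n\}$, $V=\{v_1,\dots,v_n\}$, and $u_iv_j\in E$ exactly when $A_{ij}=1$. The permanent
$$
\per(A)=\sum_{\pi\in S_n}\prod_{i=1}^n A_{i\pi(i)}
$$
is the size of the set $\mathcal{M}$ of perfect matchings of $G$. Computing it is \#P-complete \cite{valiant}, whereas approximating it reduces to sampling almost uniformly from $\mathcal{M}$ \cite{broder,jvv}.

A vertex left uncovered by a matching is called a \emph{hole}. The chains of Broder \cite{broder} and of Jerrum and Sinclair \cite{js} travel between perfect matchings by creating, moving and removing holes. They are efficient when matchings with two holes outnumber perfect ones by at most a polynomial factor. Write $\mathcal{N}(u,v)$ for the matchings whose holes are exactly $u\in U$ and $v\in V$. The condition already fails for the upper triangular matrix of ones, for which
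\begin{equation}
|\mathcal{M}|=1,\qquad |\mathcal{N}(u_j,v_i)|=2^{j-i-1}\quad(i<j),\label{eq:tri}
\end{equation}
since $\mathcal{N}(u_j,v_i)$ is in bijection with the increasing sequences from $i$ to $j$. See \cite{sasaki} for a related obstruction to finding a maximum matching by such moves.

Jerrum, Sinclair and Vigoda \cite{jsv} removed the condition. They give the matchings in $\mathcal{N}(u,v)$ a weight close to the \emph{ideal weight} $w^*(u,v)=|\mathcal{M}|/|\mathcal{N}(u,v)|$. These weights are themselves ratios of permanents, and they are learned by simulated annealing. The cost was reduced to $\mathcal{O}(n^7\log^4(n))$ in \cite{bsvv}, and recently to $\widetilde{\mathcal{O}}(n^6)$ in \cite{cvy} and $\widetilde{\mathcal{O}}(n^3)$ in \cite{cgvy}. All of these algorithms learn weights along a cooling schedule.

Jasra and Wang \cite{jw} proposed that a population of interacting particles should produce the weights as it runs, and suggested that a population could do better than a single chain. They proved that their adaptive sequential Monte Carlo (SMC) sampler is consistent for fixed $n$. Their cost analysis, however, assumes that good weights are supplied. They asked for a non-asymptotic analysis that accounts for the adaptation, and in particular for a Hoeffding-type inequality for the weights, explicit in $n$.

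In this article we show that interaction between particles can replace both the learning and the annealing. We do not analyze the sampler of \cite{jw}; we put the interaction into the target distribution. Take $N$ matchings of $G$, let $h_v$ be the number of them that have a hole at $v$, and run the Metropolis algorithm for the energy
$$
\frac12\sum_{v\in U\cup V}(h_v-L)^2 .
$$
Here $L=\Theta(n\log(n))$ and $N=4nL$. For every $G$ with a perfect matching we prove the following.
\begin{enumerate}
\item At equilibrium, with high probability, at least half of the particles are perfect matchings. These are independent and uniform, and the weights generated by the population satisfy a Hoeffding-type inequality (Theorem \ref{theo:eq}).
\item The chain mixes in polynomial time from every initial state (Theorem \ref{theo:main}). This is the main result.
\end{enumerate}
We also show that the population is necessary (Theorem \ref{theo:lower}). With $n^{2-\epsilon}$ particles, no choice of the strength and centre of the quadratic penalty gives both rapid mixing and a non-negligible chance of a perfect matching on all graphs.

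We know of no earlier local Metropolis chain, with a stationary law specified without any preliminary computation on the graph, that has been proved to sample perfect matchings of all bipartite graphs in polynomial time. Our polynomial is large, and it does not improve the running time of \cite{cgvy}.

Several ingredients come from earlier work. The encoding of a canonical path by a complementary state is from \cite{js}. Pairing edge ends at random is the winding method of McQuillan \cite{mcq}; see also \cite{hlz}. We use K\H{o}nig's alternating path argument \cite{konig}. That one weight per vertex suffices, when it is learned by annealing, is shown in \cite{cgvy}. Penalizing over-represented states is the principle of the Wang--Landau algorithm \cite{wl}, and quadratic restraints on averages over replicas are used in molecular simulation \cite{pitera,roux}. Functional inequalities for particle systems with convex energy are proved in \cite{chewi,swang}. They assume a uniform inequality for one particle in every environment, which is not available here. Populations of matchings also appear in the recent algorithm for non-bipartite graphs \cite{openai,liu}, together with annealing and exchanges of whole cycles. The main new steps below are an explicit pairing rule for the quadratic energy, and an ordering of the canonical paths that remains efficient when the current weights are wrong by exponential factors.

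The rest of the article is organized as follows. Section \ref{sec:comp} gives the algorithm and its equilibrium properties. Section \ref{sec:complex} bounds the mixing time. Section \ref{sec:lower} proves the lower bound on the population size, and Section \ref{sec:summary} concludes. The appendix contains the proofs for Section \ref{sec:comp}.

\section{Computational Algorithms}\label{sec:comp}

\subsection{Annealing Algorithms}

The algorithms of \cite{bsvv,jsv} complete $G$ to $K_{n,n}$ and lower the activity of the added edges from $1$ to about $1/n!$. The ideal weights are known at the first stage. At each later stage the chain is run with the previous weights, and the observed hole frequencies are used to correct them. The SMC sampler of \cite{jw} follows the same schedule and takes the frequencies from its particles. The schedule is there because the mixing bounds apply only when the weights are already nearly ideal.

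\subsection{New Population Algorithm}\label{sec:alg}

Put $W=U\cup V$ and $[N]=\{1,\dots,N\}$, and let $\mathsf{X}$ be the set of all matchings of $G$, of any size. A \emph{population} is a vector $x=(x^1,\dots,x^N)\in\mathsf{X}^N$, and its coordinates are the \emph{particles}. Let $h_v(x)$ be the number of particles with a hole at $v$. The target is
\begin{equation}
\Pi(x)=\frac{\Psi(h(x))}{Z},\qquad \Psi(k)=\exp\Big\{-\frac{\beta}{2}\sum_{v\in W}(k_v-L)^2\Big\},\label{eq:target}
\end{equation}
where $Z$ is the normalizing constant. The algorithm is as follows.
\begin{enumerate}
\item Start from any population, for instance $N$ empty matchings.
\item With probability $1/2$ do nothing. Otherwise choose $i\in[N]$ and $ab\in E$ uniformly.
\begin{itemize}
\item If $ab\in x^i$, delete it with probability $1\wedge e^{-\beta(h_a+h_b-2L+1)}$.
\item If $a$ and $b$ are holes of $x^i$, insert $ab$ with probability $1\wedge e^{\beta(h_a+h_b-2L-1)}$.
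\item If one endpoint, say $a$, is a hole of $x^i$ and $a'b\in x^i$, replace $a'b$ by $ab$ (a \emph{slide}) with probability $1\wedge e^{\beta(h_a-h_{a'}-1)}$.
\end{itemize}
\item Update the counts and return to 2.
\end{enumerate}
Write $K$ for this kernel. Each step reads and changes at most two counts. If $x\neq x'$ differ by one move, then
\begin{equation}
\Pi(x)K(x,x')=\frac{\Pi(x)\wedge\Pi(x')}{2N|E|},\label{eq:cap}
\end{equation}
so $K$ is reversible with respect to $\Pi$.

Opening a hole at $v$ multiplies $\Pi(x)$ by $e^{-\beta/2}w_v^N(x)$, where
$$
w_v^N(x)=e^{-\beta(h_v(x)-L)}.
$$
Thus each particle sees hole weights that are set by the others. A count acts as the \emph{logarithm} of a weight, which is why polynomially many particles can offset the exponential ratios in \eqref{eq:tri}.

\subsection{Equilibrium Analysis}

We use the following assumption. The reader may take $\beta=1$, which gives $N=\mathcal{O}(n^2\log(n))$. A smaller $\beta$ gives a larger population and more accurate weights.
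\begin{itemize}
\item[({\bf A1})] $n\geq2$, $\per(A)>0$, $0<\beta\leq1$, $L=\lceil 200\,n\beta^{-1}\log(2n/\beta)\rceil$ and $N=4nL$.
\end{itemize}
Let $m_v$ be a median of $h_v$ under $\Pi$, and set
$$
\bar w_v=e^{-\beta(m_v-L)},\qquad T=2\sqrt{\log(48n)/\beta},\qquad \kappa=e^{\beta(2T+1)}.
$$
These quantities appear only in the analysis. Note that $\kappa=n^{o(1)}$, and that $\kappa=\mathcal{O}(1)$ if $\beta\leq1/\log(n)$. The next result is proved in the appendix.

\begin{theorem}\label{theo:eq}
Assume (A1). Under $\Pi$ the following hold.
\begin{itemize}
\item[(a)] With probability at least $1-e^{-30n}$, every $h_v$ lies in $[L/2,3L/2]$, and in that case at least $N/2$ particles are perfect. Given which particles are perfect and the values of the others, the perfect particles are independent and uniform on $\mathcal{M}$.
\item[(b)] For every $v\in W$ and $\epsilon\geq0$,
$$
\Pi\big(|\log w_v^N-\log\bar w_v|\geq\epsilon\big)\leq 6\exp\{-\epsilon^2/(4\beta)\}.
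$$
\item[(c)] With the convention $1/w^*(u,v)=0$ when $\mathcal{N}(u,v)=\emptyset$,
$$
\max_{a\in W}\sum_{b:\,ab\in E}\frac{1}{\bar w_a\bar w_b}\leq128\kappa n^2,\qquad
\sum_{(u,v)\in U\times V}\frac{\bar w_u\bar w_v}{w^*(u,v)}\leq4\kappa .
$$
\end{itemize}
\end{theorem}

Part (b) is an inequality of the kind requested in \cite{jw}; up to logarithms, $1/\beta$ is $N/n^2$. Part (c) shows that the population settles on useful weights. They are large enough for any edge to be deleted at polynomial cost, and they exceed the ideal weights by at most a factor $4\kappa$.

\section{Complexity Analysis}\label{sec:complex}

\subsection{Notation and Assumptions}\label{sec:not}

We assume (A1) throughout this section. The letter $C$ denotes an absolute constant that may change from line to line. The Dirichlet form and spectral gap are
$$
\mathscr{E}(f,f)=\sum_{\{x,x'\}}\Pi(x)K(x,x')(f(x)-f(x'))^2,\qquad
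\Gap(K)=\inf_{f\textrm{ non-constant}}\frac{\mathscr{E}(f,f)}{\Var_\Pi(f)},
$$
where the sum is over unordered pairs. Define
$$
\Delta(x)=\max_{v\in W}|h_v(x)-m_v|,\qquad
\mathcal{G}=\{x:\Delta(x)\leq T,\ L/2\leq h_v(x)\leq3L/2\textrm{ for all }v\}.
$$
Theorem \ref{theo:eq}(b) and a union bound give $\Pi(\Delta\geq T+t)\leq\frac14e^{-\beta t^2/4}$ for $t\geq0$. Using part (a), and integrating this tail with $\beta\leq1$, we obtain
\begin{equation}
\Pi(\mathcal{G})\geq\frac12,\qquad \sum_x\Pi(x)e^{2\beta\Delta(x)}\leq C\kappa.\label{eq:G}
\end{equation}

We identify a population with a subset of $[N]\times E$, whose elements are \emph{labelled edges}. A \emph{site} is a pair $(i,v)\in[N]\times W$, and the labelled edge $(i,ab)$ meets the sites $(i,a)$ and $(i,b)$. A set of labelled edges is a population if and only if it meets each site at most once. For any set $x$ of labelled edges, let $h_v(x)$ be $N$ minus the number of its elements incident to $v$. Write $\one_v$ for the unit vector at $v$.

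For populations $x,y$, let $\omega=x+y$ be their multiset sum. It determines the set $D=x\triangle y$. An \emph{end} is a site that meets exactly one edge of $D$. Let $s_v$ be the number of ends at $v$, and let $c_v$ be the number of sites at $v$ that meet no edge of $\omega$. A \emph{signing} $\sigma$ gives each end a sign. We write $p_v$ and $q_v$ for the numbers of positive and negative ends at $v$. The signing $\sigma(x,y)$ makes an end positive when it is a hole of $x$. For this signing, $h(x)=c+p$ and $h(y)=c+q$. For any signing, expanding the squares in \eqref{eq:target} gives
\begin{equation}
\Psi(c+p)\Psi(c+q)=\Psi(c)\Psi(c+s)\prod_{v\in W}e^{\beta p_vq_v}.\label{eq:square}
\end{equation}

A \emph{pairing} $\mathcal{P}$ is a set of disjoint pairs of ends, in which the two ends of each pair lie at the same vertex. Some ends may be unpaired. The pairing is \emph{compatible} with $\sigma$ if each pair has one end of each sign. A \emph{junction} is either a site meeting two edges of $D$ or a pair in $\mathcal{P}$. In both cases it joins two edges of $D$. The junctions link the edges of $D$ into paths and cycles, which we call \emph{open} and \emph{closed trails}.

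The trails depend only on $(\omega,\mathcal{P})$, and the open trails terminate at the unpaired ends. When labels are ignored, each trail is a walk in $G$. If $\mathcal{P}$ is compatible with $\sigma(x,y)$, then the edges of each trail alternate between $x$ and $y$.

\subsection{Technical Results}

Given a signing $\sigma$, generate a pairing as follows, independently at each vertex. During the time interval $[0,\beta]$, any two unpaired ends of opposite sign become paired at rate one. Write $\mathbb{P}_\sigma$ for the law of the result. Call a vertex \emph{$d$-mixed} if it has at least $d$ unpaired ends and they do not all have the same sign.

\begin{lem}\label{lem:pair}
\begin{itemize}
\item[(a)] There is a function $\nu(\omega,\mathcal{P})$ such that, for every signing $\sigma$ with which $\mathcal{P}$ is compatible,
\begin{equation}
\nu(\omega,\mathcal{P})=Z^{-2}\,\Psi(c+p)\Psi(c+q)\,\mathbb{P}_\sigma(\mathcal{P}).\label{eq:nu}
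\end{equation}
For $\sigma=\sigma(x,y)$ the right side is $\Pi(x)\Pi(y)\mathbb{P}_\sigma(\mathcal{P})$.
\item[(b)] For every $\sigma$ and every real $d\geq1$,
$$
\mathbb{P}_\sigma(\textrm{some vertex is }d\textrm{-mixed})\leq\tfrac12nN^2e^{-\beta(d-1)}.
$$
\end{itemize}
\end{lem}

\begin{proof}
(a) Once $j$ pairs have formed at $v$, the total rate there is
$$
(p_v-j)(q_v-j)=p_vq_v-j(s_v-j).
$$
Hence a given compatible set of $k$ pairs at $v$ is obtained with probability
\begin{equation}
e^{-\beta p_vq_v}\int_{[0,\beta]^k}\exp\Big\{\int_0^\beta j_t(s_v-j_t)\,dt\Big\}\,dt_1\cdots dt_k,\qquad j_t=|\{i:t_i\leq t\}|.\label{eq:local}
\end{equation}
The integral does not depend on the signs, and the prefactor cancels the corresponding factor in \eqref{eq:square}.

(b) Fix a positive and a negative end at $v$. As long as both are unpaired and $v$ has at least $d$ unpaired ends, at least $d-1$ available pairs contain one of them. So this situation lasts until time $\beta$ with probability at most $e^{-\beta(d-1)}$. Sum over the $p_vq_v\leq N^2/4$ choices of the two ends and the $2n$ vertices.
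\end{proof}

Let $J=1+\beta^{-1}\log(nN^2)\geq2$. Call a triple $(x,y,\mathcal{P})$ \emph{good} if $y\in\mathcal{G}$, the pairing is compatible with $\sigma(x,y)$, and no vertex is $J$-mixed. No condition is placed on $x$. By Lemma \ref{lem:pair},
\begin{equation}
\sum_{\mathcal{P}:\,(x,y,\mathcal{P})\textrm{ good}}\nu(x+y,\mathcal{P})\geq\tfrac12\Pi(x)\Pi(y)\qquad(x\in\mathsf{X}^N,\ y\in\mathcal{G}).\label{eq:good}
\end{equation}

To each good triple we attach a \emph{route} from $x$ to $y$, which switches the trails one at a time. All ties are broken by fixed orderings. Before each trail is switched, let $r_v$ be the number of unpaired ends at $v$ on trails not yet switched, and let $r=\max_vr_v$.
\begin{itemize}
\item If $r>0$, take a vertex $u\in W$ with $r_u=r$. Take the first of these $r$ ends, and traverse its trail starting from that end.
\item If $r=0$, take the first remaining closed trail, and traverse it starting with an edge of $x$.
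\end{itemize}
The order of the trails depends only on $(\omega,\mathcal{P})$. Let $e_1,\dots,e_\ell$ be the edges of the current trail in the order of traversal, and let $z_0$ be the population before it is switched. Put
$$
z_k=z_0\triangle\{e_1,\dots,e_k\},\qquad 0\leq k\leq\ell.
$$
The route visits, in order, those $z_k$ that are populations.

\begin{lem}\label{lem:route}
A route consists of at most $2nN$ distinct transitions of $K$. While a trail is being switched,
\begin{equation}
\Delta(z_k)\leq r+T+2.\label{eq:delta}
\end{equation}
\end{lem}

\begin{proof}
Switching whole trails gives a population, so $z_0$ and $z_\ell$ are populations. A site can meet two edges of $z_k$ only if these are consecutive on the current trail and exactly one of them has been switched. On a closed trail this does not happen between $e_\ell$ and $e_1$, because $e_1$ is deleted. So $z_k$ fails to be a population only when $e_k$ is inserted and shares a site with $e_{k+1}$. In that case $z_{k-1}$ and $z_{k+1}$ are populations that differ by a slide. Every other step is an insertion or a deletion. Each of the at most $2nN$ edges of $D$ is switched once, which proves the first claim.

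The difference $h_v(z_0)-h_v(y)$ is the sum of the signs, under $\sigma(x,y)$, of the ends at $v$ on trails not yet switched. Paired ends cancel, so the difference is at most $r_v\leq r$ in absolute value. The trail is an alternating walk, so $\|h(z_k)-h(z_0)\|_1\leq2$. Finally, $\Delta(y)\leq T$.
\end{proof}

The \emph{load} of a transition is the sum of $\nu(x+y,\mathcal{P})$ over the good triples whose routes use it, in either direction. At a state $z$ far from equilibrium, carrying a hole along a trail can cost a factor $e^{\beta\Delta(z)}$. The next proof shows that starting the trail at a vertex of largest imbalance recovers this factor.

\begin{lem}\label{lem:load}
The load of any transition $\{z,z^+\}$ is at most $C\kappa^4n^3N^2\,(\Pi(z)\wedge\Pi(z^+))$.
\end{lem}

\begin{proof}
Name the two states so that $\Pi(z)\leq\Pi(z^+)$. Each $(\omega,\mathcal{P})$ arises from at most two triples whose routes use the transition. Indeed, the edges changed by the transition identify the current trail, and $z$ agrees with $y$ on earlier trails and with $x$ on later ones. Only the choice between the two alternating halves of the current trail remains.

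For such a triple write $z=z_k$ on the current trail, and put $\tilde z=\omega-z$. If $k\in\{0,\ell\}$, then $\tilde z$ is a population and $\mathcal{P}$ is compatible with $\sigma(z,\tilde z)$. By \eqref{eq:nu}, these triples contribute at most $2\sum_{\tilde z}\Pi(z)\Pi(\tilde z)=2\Pi(z)$. From now on let $0<k<\ell$.

\emph{Encoding.} Call the junction between $e_k$ and $e_{k+1}$ a \emph{cut}. On a closed trail, the junction at which the traversal starts is a second cut. Every other junction joins an edge of $z$ to an edge of $\tilde z$. We make a record for each cut.
\begin{itemize}
\item[(i)] If the cut is a site $(i,a)$, then both of its edges lie in $\tilde z$, because $z$ is a population. Record the site and one of these edges, say $(i,ab)$, and put $\lambda=1/(\bar w_a\bar w_b)$. If there are two cuts of this kind, record different edges.
\item[(ii)] If the cut is a pair of ends at a vertex $a$, then both or neither are holes of $z$. Record one of the two ends, and put $\lambda=1$.
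\end{itemize}
The transition changes $e_k$ or $e_{k+1}$. We may therefore choose the site recorded for the first cut among the at most three sites that meet a changed edge. By Theorem \ref{theo:eq}(c), the sum of $\lambda$ over the possible records at a given site is at most
$$
\Lambda:=1+128\kappa n^2 .
$$

Let $z'$ be $\tilde z$ with the recorded edges removed. It is a population. Define a signing $\sigma$ by making an end positive when it is a hole of $z$, and then reversing the sign of each recorded end. The state $z$ is fixed, so $z'$ and the records determine $\omega$ and $\sigma$. Moreover, $\mathcal{P}$ is compatible with $\sigma$.

For this signing, the pair of vectors $\big(h(z)-(c+p),\ h(z')-(c+q)\big)$ is a sum of one term for each cut. A cut of kind (ii) contributes $\pm(\one_a,-\one_a)$. A cut of kind (i) contributes $(\one_a,\one_b)$: its site is a hole of $z$ and is covered twice by $\tilde z$, which gives $(\one_a,-\one_a)$, and removing $(i,ab)$ adds $(0,\one_a+\one_b)$. Since $\log\Psi$ is concave,
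$$
\Psi(g)\leq\Psi(h)\exp\Big\{\beta\sum_v(h_v-L)(h_v-g_v)\Big\}\qquad\textrm{for all vectors }g,h.
$$
Apply this to the two factors in \eqref{eq:nu}, with $h=h(z)$ and $h=h(z')$. A cut of kind (i) gives a factor $e^{\beta(h_a(z)+h_b(z')-2L)}$, and a cut of kind (ii) gives $e^{\pm\beta(h_a(z)-h_a(z'))}$. Hence
\begin{equation}
\nu(\omega,\mathcal{P})\leq\Pi(z)\Pi(z')\,\mathbb{P}_\sigma(\mathcal{P})\prod_{\textrm{cuts}}\big(\lambda\, e^{\beta\Delta(z)+\beta\Delta(z')}\big).\label{eq:enc}
\end{equation}

\emph{Closed trails.} Here $r=0$, so $\Delta(z)\leq T+2$ by \eqref{eq:delta}. There are at most $2nN$ choices for the site of the second cut. Sum \eqref{eq:enc} over $\mathcal{P}$, then over the records, and then over $z'$ using \eqref{eq:G}. The contribution is at most
$$
2\,\Pi(z)\cdot3\Lambda\cdot2nN\Lambda\cdot e^{2\beta(T+2)}\cdot C\kappa\leq C\kappa^4n^5N\,\Pi(z).
$$

\emph{Open trails.} There is one cut. Put $d=\Delta(z)-T-2$. We claim that, for fixed $z'$ and a fixed record, the pairings that occur satisfy
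\begin{equation}
\sum_{\mathcal{P}}\mathbb{P}_\sigma(\mathcal{P})\leq nN^2e^{-\beta(d-1)}.\label{eq:gain}
\end{equation}
If $d<J$, the right side exceeds one and there is nothing to prove.

Suppose $d\geq J$, and let $u$ be the vertex at which the current trail starts. By \eqref{eq:delta}, $r_u=r\geq d\geq J$. The triple is good, so all unpaired ends at $u$ have the same sign under $\sigma(x,y)$. Since $0<k<\ell$, exactly one of the $r_u\geq2$ ends counted by $r_u$ has had its edge switched, namely the starting end. A recorded end is always paired, so the reversal in the definition of $\sigma$ does not affect these ends. Thus $u$ is $d$-mixed under $\sigma$, and \eqref{eq:gain} follows from Lemma \ref{lem:pair}(b).

The bound \eqref{eq:gain} cancels the factor $e^{\beta\Delta(z)}$ in \eqref{eq:enc}. Summing as before, the contribution is at most
$$
2\,\Pi(z)\cdot3\Lambda\cdot nN^2e^{\beta(T+3)}\cdot C\kappa\leq C\kappa^3n^3N^2\,\Pi(z).
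$$
Adding the three contributions and using $N\geq n^2$ gives the result.
\end{proof}

\subsection{Main Result and Interpretation}

\begin{theorem}\label{theo:main}
Assume (A1). Then
$$
\Gap(K)\geq\frac{1}{C\kappa^4n^6N^4},
$$
and for every population $x$ and every integer $t\geq0$,
$$
\|K^t(x,\cdot)-\Pi\|_{TV}\leq\exp\Big\{nN^2-\frac{t}{C\kappa^4n^6N^4}\Big\}.
$$
\end{theorem}

\begin{proof}
For each $y$ we have $\Var_\Pi(f)\leq\sum_x\Pi(x)(f(x)-f(y))^2$. Average this over $y\in\mathcal{G}$ and use \eqref{eq:G} and \eqref{eq:good} to get
$$
\Var_\Pi(f)\leq4\sum_{(x,y,\mathcal{P})\textrm{ good}}\nu(x+y,\mathcal{P})(f(x)-f(y))^2 .
$$
Apply the Cauchy--Schwarz inequality along each route. Lemmas \ref{lem:route} and \ref{lem:load} give
$$
\Var_\Pi(f)\leq8nN\cdot C\kappa^4n^3N^2\sum_{\{z,z^+\}}(\Pi(z)\wedge\Pi(z^+))(f(z)-f(z^+))^2,
$$
where the sum is over transitions. By \eqref{eq:cap} this sum is $2N|E|\,\mathscr{E}(f,f)$, and $|E|\leq n^2$. This proves the bound on the gap.

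A lazy reversible chain satisfies $\|K^t(x,\cdot)-\Pi\|_{TV}\leq\Pi(x)^{-1/2}e^{-t\,\Gap(K)}$; see \cite{ds}. We have $\Psi(h(x))\geq e^{-nN^2}$ and $Z\leq|\mathsf{X}|^N\leq(n+1)^{nN}\leq e^{nN^2}$. Hence $\Pi(x)\geq e^{-2nN^2}$, and the second claim follows.
\end{proof}

\begin{cor}
Let $\per(A)>0$ and $\epsilon\in(0,1)$, and take $\beta=\log2$ in (A1). Run the chain from any state for $n^{14+o(1)}(n^5+\log(1/\epsilon))$ steps. Then some particle is perfect with probability at least $1/2$. Given this event, the law of the first perfect particle is within $\epsilon$ of uniform in total variation.
\end{cor}

\begin{proof}
By Theorem \ref{theo:main}, this many steps bring the chain within $\epsilon/4$ of $\Pi$. By Theorem \ref{theo:eq}(a), the event has $\Pi$-probability at least $3/4$, and under $\Pi$ the first perfect particle is uniform. Conditioning on the event multiplies the distance by at most $8/3$.
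\end{proof}

For $\beta=\log2$ every acceptance probability is a power of two. The standard reduction \cite{broder,jvv} turns a polynomial-time almost uniform sampler of bipartite perfect matchings into a fully polynomial randomized approximation scheme for $\per(A)$. One estimates the probability of a frequently used edge, deletes its endpoints and repeats. With our sampler, this scheme uses only subgraphs of $G$ and has no cooling schedule or weight estimation step.

Theorem \ref{theo:main} also transfers Theorem \ref{theo:eq}(b) to the chain as it is actually run. From any initial state, the inequality holds at time $t$ with the total variation bound added to its right side. No assumption is made on the accuracy of the weights at any time.

\section{The Size of the Population}\label{sec:lower}

We now allow any penalty of the form $\Psi(k)=\prod_{v\in W}\psi(k_v)$, with $\psi:\{0,\dots,N\}\rightarrow(0,\infty)$. Let $K$ be the corresponding Metropolis kernel \eqref{eq:cap}, and put $\zeta(k)=\psi(k+1)/\psi(k)$. Call the penalty \emph{quadratic} if $\zeta(k)=e^{\alpha-\beta k}$ for some $\alpha\in\mathbb{R}$ and $\beta\geq0$. For $\beta>0$ this is \eqref{eq:target} with $L=\frac12+\alpha/\beta$. For $\beta=0$ the particles do not interact, and each follows the chain of \cite{js} on all matchings.

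\begin{theorem}\label{theo:lower}
Let $n\geq3$ and $\tau\geq\log(n)$, and fix $N$ and $\psi$. Suppose that, for every binary $n\times n$ matrix with positive permanent,
$$
\Gap(K)\geq e^{-\tau}\qquad\textrm{and}\qquad\Pi(\textrm{some particle is perfect})\geq e^{-\tau}.
$$
Then $N\geq10^{-6}n/\tau$. If the penalty is quadratic, then $N\geq10^{-6}n^2/\tau^3$.
\end{theorem}

Polynomial guarantees correspond to $\tau=\mathcal{O}(\log(n))$. For quadratic penalties they therefore require $\Omega(n^2/\log^3(n))$ particles, while $\mathcal{O}(n^2\log(n))$ suffice by Theorems \ref{theo:eq} and \ref{theo:main}. With $N\leq n^{2-\epsilon}$, one of the two quantities is $\exp\{-\Omega(n^{\epsilon/3})\}$ for some matrix.

\begin{proof}
We may assume that $N\leq n^2\leq e^{2\tau}$ and $\tau\leq n/100$, since otherwise both bounds are trivial. In particular $n\geq100$.

\emph{Step 1: the matrix of ones.} Let $x$ be a population of perfect matchings. Then $\Pi(x)\leq1/2$, and the only moves from $x$ are deletions. Testing the gap with the indicator of $x$ gives
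\begin{equation}
e^{-\tau}\leq\Gap(K)\leq2(1-K(x,x))\leq\zeta(0)^2.\label{eq:z0}
\end{equation}

\emph{Step 2: the triangular matrix.} By symmetry, $x^1$ is perfect with probability at least $e^{-\tau}/N\geq e^{-3\tau}$. We remove two parts of this event.

If $x^1$ is perfect and another particle $x^j$ has $n-d$ edges, then $x^1\triangle x^j$ contains $d$ augmenting paths. Exchanging the two particles on any subset of these paths preserves $\Pi$, and $x^1$ is perfect in only one of the $2^d$ outcomes. So the probability that $x^1$ is perfect and some particle has more than $20\tau$ holes is at most $N2^{-10\tau}\leq e^{-3\tau}/4$.

Next, let $k$ be the hole counts of the particles other than $x^1$. By \eqref{eq:tri}, given these particles, $x^1$ is perfect with probability at most $1/(\zeta(k_{u_j})\zeta(k_{v_i})2^{j-i-1})$, for any $i<j$. So the probability that $x^1$ is perfect and one of these denominators exceeds $4e^{3\tau}$ is at most $e^{-3\tau}/4$.

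It follows that some population has $\sum_vh_v\leq20N\tau$ and $\zeta(h_{u_j})\zeta(h_{v_i})2^{j-i-1}\leq4e^{3\tau}$ for all $i<j$. The $\lfloor n/2\rfloor$ pairs $(u_j,v_i)$ with $j=i+\lceil n/2\rceil$ are disjoint. One of them therefore satisfies
\begin{equation}
H:=h_{u_j}+h_{v_i}\leq\frac{50N\tau}{n},\qquad
\zeta(h_{u_j})\zeta(h_{v_i})\leq e^{3\tau}2^{3-n/2}\leq e^{-n/4-\tau}.\label{eq:H}
\end{equation}
Comparison with \eqref{eq:z0} shows that $H\geq1$. Thus $N\geq n/(50\tau)$, which proves the first bound.

Now let the penalty be quadratic. Then \eqref{eq:z0} and \eqref{eq:H} give $\beta H\geq n/4$, so that $\beta>0$ and $N\geq n^2/(200\beta\tau)$. This proves the second bound if $\beta\leq1600\tau^2$. If $\tau\geq\sqrt n/100$, it follows from $N\geq n/(50\tau)$. It remains to rule out the case $\beta>1600\tau^2$ and $\tau<\sqrt n/100$.

\emph{Step 3: a strong penalty freezes a count.} For any graph, any vertex $v$ and any integer $0<k<N$,
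\begin{equation}
\Gap(K)\leq4N\,\Pi(h_v\neq k).\label{eq:frozen}
\end{equation}
To see this, we may suppose that $\Pi(h_v=k)\geq1/2$. Let $f$ be the indicator that $v$ is a hole of $x^1$. By symmetry, $\Var_\Pi(f)\geq\frac12\frac kN(1-\frac kN)\geq1/(4N)$. Every move that changes $f$ changes $h_v$, so $\mathscr{E}(f,f)\leq\Pi(h_v\neq k)$.

By \eqref{eq:z0} and \eqref{eq:H}, $-\tau\leq2\alpha\leq\beta H$, and hence $0\leq L\leq H$. Put $L_0=\lfloor L\rfloor$ and $n_0=2\lceil40\tau\rceil\leq82\tau$. Then $n_0<n$ and
\begin{equation}
n_0(L_0+1)\leq82\tau\cdot100N\tau/n<N.\label{eq:room}
\end{equation}
Let $A$ be block diagonal, with one $n_0\times n_0$ upper triangular block of ones and an identity block. The law $\Pi$ is a product over the components of the graph.

We first show that $\zeta(L_0)^2\geq e^{-8\tau}$. Suppose not; then $L_0\geq1$ by \eqref{eq:z0}. On an isolated edge, the common count of the endpoints has law proportional to $\binom Nk\psi(k)^2$. The ratio of the terms at $k+1$ and $k$ is at most $Ne^{-8\tau}\leq e^{-6\tau}$ for $k\geq L_0$, and at least $e^{\beta}/N\geq e^{6\tau}$ for $k<L_0$. So the count differs from $L_0$ with probability at most $4e^{-6\tau}$. Then \eqref{eq:frozen} gives $\Gap(K)<e^{-\tau}$, a contradiction.

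Now restrict attention to the triangular block. By Lemma \ref{lem:range} in the appendix, some count in the block lies outside $\{L_0,L_0+1\}$ with probability at most
$$
2n_0(n_0N)^{3n_0}e^{-\beta/2}\leq e^{-12\tau}.
$$
Let $\mathcal{B}$ be the event that all these counts lie in $\{L_0,L_0+1\}$ and $h_{v_1}=L_0$. On $\mathcal{B}$, some particle is perfect on the block, by \eqref{eq:room}. Also, some $j>n_0/2$ has $h_{u_j}=L_0$ or $h_{v_j}=L_0+1$, since otherwise the rows would have more holes in total than the columns.

For each population in $\mathcal{B}$, fix such a particle and such a $j$. Replace the particle by any of the $2^{j-2}\geq2^{n_0/2-1}$ elements of $\mathcal{N}(u_j,v_1)$. If $h_{u_j}$ was $L_0$, this multiplies the probability by $\zeta(L_0)^2\geq e^{-8\tau}$. Otherwise, go on to insert a copy of $u_jv_j$ by Lemma \ref{lem:konig}. The net effect on the counts is then to exchange $h_{v_1}$ and $h_{v_j}$, which preserves the probability.

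The original population and the chosen element can be recovered from the result, given $j$, the replaced particle and the two indices used in Lemma \ref{lem:konig}, if any. These data take at most $n_0N^3\leq e^{7\tau}$ values. Hence
$$
\Pi(\mathcal{B})\leq e^{15\tau}2^{1-n_0/2}\leq2e^{-12\tau}.
$$
Therefore $\Pi(h_{v_1}\neq L_0+1)\leq3e^{-12\tau}$, and \eqref{eq:frozen} again gives $\Gap(K)<e^{-\tau}$. This contradiction finishes the proof.
\end{proof}

\section{Summary}\label{sec:summary}

One Metropolis chain, whose parameters depend only on $n$, samples the perfect matchings of every bipartite graph in polynomial time. The weights that other algorithms learn by annealing appear as occupation counts of its particles. For quadratic penalties, a population of size $n^2$, up to logarithmic factors, is both necessary and sufficient.

Three questions remain. The first is the true order of the mixing time, since our path counting is generous. The second is whether another penalty works with nearly linearly many particles, which Theorem \ref{theo:lower} does not exclude. The third concerns non-bipartite graphs. Section \ref{sec:complex} uses bipartiteness only through Theorem \ref{theo:eq}, but Lemma \ref{lem:konig} fails in the presence of odd cycles. In view of \cite{svw,openai}, we expect that a chain for all graphs will need a richer interaction than hole counts.

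\appendix

\section{Technical Results for Section \ref{sec:comp}}

The two lemmas below do not assume (A1). For a population $x$, let $\mu(x)\in\mathbb{Z}_+^E$ count the particles that contain each edge. The hole counts are a function $h(\mu)$ of this vector. Let $\chi(\mu)$ be the number of populations with a given $\mu$, and write $\Pi(\mu)=\chi(\mu)\Psi(h(\mu))/Z$. The first lemma is a counting form of K\H{o}nig's argument \cite{konig}.

\begin{lem}\label{lem:konig}
Let $e=ab\in E$ and $i,j\in[N]$. On the populations in which $a$ is a hole of $x^i$ and $b$ is a hole of $x^j$, there is an injection $x\mapsto y$ with $\mu(y)=\mu(x)+\one_e$ and $e\in y^i$. Moreover, whenever $h(\mu)\geq0$,
\begin{equation}
h_a(\mu)h_b(\mu)\chi(\mu)\leq N(\mu_e+1)\chi(\mu+\one_e),\qquad\chi(\mu+\one_e)\leq N\chi(\mu).\label{eq:chi}
\end{equation}
\end{lem}

\begin{proof}
Exchange $x^i$ and $x^j$ on the component of $x^i\triangle x^j$ that contains $b$. This operation is an involution. If $b$ is a hole of $x^i$, the component is trivial. Otherwise it is a path that leaves $b$ by an edge of $x^i$. Since $G$ is bipartite, the path enters the side of $a$ only by edges of $x^i$, so it avoids $a$. After the exchange, $a$ and $b$ are both holes of particle $i$, and we insert $e$ there. This is the injection.

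For the first inequality, sum over $(i,j)$, noting that a given image contains $e$ in $\mu_e+1$ particles. For the second, note that deleting the first copy of $e$ is at most $N$-to-one.
\end{proof}

\begin{lem}\label{lem:range}
Let $n\geq2$, $\per(A)>0$, $\beta>0$ and $L\in[0,N]$. Then for every $v\in W$ and $t>0$,
$$
\Pi\big(|h_v-L|\geq\tfrac12+t\big)\leq(nN)^{3n}e^{-\beta t}.
$$
\end{lem}

\begin{proof}
Let $L_1$ be an integer nearest to $L$. Let $\mu^0$ be $N-L_1$ times the indicator of a perfect matching, so that every hole count of $\mu^0$ is $L_1$. Take $\mu$ with $\chi(\mu)>0$ and $|h_v(\mu)-L|\geq\frac12+t$.

Regard $\mu-\mu^0$ as an integer flow, with positive values directed from $U$ to $V$. Its sources and sinks are the vertices whose count differs from $L_1$, and $v$ is one of them. So $v$ is an endpoint of a simple directed path from a source to a sink. Move $\mu$ one unit towards $\mu^0$ on each edge of this path, and call the result $\mu'$. The counts of the two endpoints move one step towards $L_1$, and the other counts do not change. The energy $\frac\beta2(h-L)^2$ falls by at least $\beta t$ at $v$ and does not rise at the other endpoint. Thus $\Psi(h(\mu))\leq e^{-\beta t}\Psi(h(\mu'))$.

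We can pass from $\mu$ to $\mu'$ by at most $n$ deletions followed by at most $n$ insertions. Before each insertion both endpoints have a positive count, because $h(\mu')\geq0$. By \eqref{eq:chi}, a deletion divides $\chi$ by at most $N$ and an insertion divides it by at most $N^2$. Hence $\Pi(\mu)\leq N^{3n}e^{-\beta t}\Pi(\mu')$.

Finally, $\mu$ is determined by $\mu'$, the path and its direction. There are at most $2n^{2n}\leq n^{3n}$ choices for the last two. Summing over $\mu$ proves the lemma.
\end{proof}

From Section \ref{sec:complex}, the next proof uses the definitions, the identities \eqref{eq:square} and \eqref{eq:local}, and the bound \eqref{eq:G}. The last of these follows from parts (a) and (b), and is used only in part (c).

\begin{proof}[Proof of Theorem \ref{theo:eq}]
(a) Put $\rho=2n/\beta\geq4$. Under (A1), $nN\leq\rho^8$ and $\beta L/4\geq50n\log(\rho)$. Apply Lemma \ref{lem:range} with $t=L/4$. Some count lies outside $[L/2,3L/2]$ with probability at most $2n\rho^{-26n}\leq e^{-30n}$. If none does, then at most $\sum_{u\in U}h_u\leq3nL/2\leq N/2$ particles are imperfect. Replacing one perfect matching by another changes no count, which gives the conditional law.

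(b) Draw $x$ and $y$ independently from $\Pi$. Generate a pairing $\mathcal{P}$ from $\sigma(x,y)$ as in Lemma \ref{lem:pair} at every vertex except $v$, and leave the ends at $v$ unpaired. Condition on $(\omega,\mathcal{P})$. The possible pairs $(x,y)$ are obtained by choosing, for each trail, which of its two alternating halves belongs to $x$. By \eqref{eq:square} and \eqref{eq:local}, a choice has probability proportional to
$$
e^{\beta p_vq_v}=e^{\beta(s_v^2-\delta^2)/4},\qquad\textrm{where }\delta=p_v-q_v=h_v(x)-h_v(y).
$$
An open trail that terminates twice at $v$ has even length, as $G$ is bipartite, so it contributes $0$ to $\delta$. One that terminates once at $v$ contributes $\pm1$. If there are $d$ trails of the latter kind, then
$$
\mathbb{P}(\delta=k\mid\omega,\mathcal{P})\propto\binom{d}{(d+k)/2}e^{-\beta k^2/4},\qquad k\equiv d\pmod 2.
$$

Given $t\geq0$, let $k_1\geq t$ and $k_0\geq0$ be the least integers with the parity of $d$. The binomial coefficient is non-increasing in $k\geq0$. So for each integer $j\geq0$, the conditional probability of $k_1+2j$ is at most $e^{-\beta(t^2-1)/4}$ times that of $k_0+2j$. Summing over $j$ and removing the conditioning gives $\mathbb{P}(\delta\geq t)\leq e^{-\beta(t^2-1)/4}$.

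Since $m_v$ is a median, each of $\Pi(h_v\geq m_v+t)$ and $\Pi(h_v\leq m_v-t)$ is at most $2\mathbb{P}(\delta\geq t)$. Take $t=\epsilon/\beta$ and use $4e^{1/4}\leq6$.

(c) Membership of $\mathcal{G}$ depends only on $\mu$. For $\mu$ in $\mathcal{G}$ and $e=ab$, we have $h_a(\mu)h_b(\mu)\geq L^2/4$ and
$$
\frac{\Psi(h(\mu+\one_e))}{\Psi(h(\mu))}=e^{\beta(h_a(\mu)+h_b(\mu)-2L-1)}\geq\frac{1}{\kappa\bar w_a\bar w_b}.
$$
So \eqref{eq:chi} gives
$$
\frac{L^2}{4N\kappa\bar w_a\bar w_b}\,\Pi(\mu)\leq(\mu_e+1)\Pi(\mu+\one_e).
$$
Sum over $\mu$ in $\mathcal{G}$ and over the edges $e$ at $a$. The right side sums to at most the expected number of particles covering $a$, which is at most $N$. Since $\Pi(\mathcal{G})\geq1/2$,
$$
\sum_{b:\,ab\in E}\frac{1}{\bar w_a\bar w_b}\leq\frac{8\kappa N^2}{L^2}=128\kappa n^2 .
$$

For the second bound, symmetry gives $\Pi(x\in\mathcal{G},\,x^1\in\mathcal{M})\geq1/4$. For such an $x$, replacing $x^1$ by an element of $\mathcal{N}(u,v)$ multiplies $\Pi(x)$ by at least $\bar w_u\bar w_v/\kappa$. Each resulting population arises from at most $|\mathcal{M}|$ choices of $x$. Therefore
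$$
\frac{1}{4\kappa}\sum_{(u,v)\in U\times V}\bar w_u\bar w_v\,|\mathcal{N}(u,v)|\leq|\mathcal{M}|,
$$
which is the stated inequality.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bsvv} Bez\'akov\'a, I., \v{S}tefankovi\v{c}, D., Vazirani, V. \& Vigoda, E. (2008). Accelerating simulated annealing for the permanent and combinatorial counting problems. \emph{SIAM J. Comput.}, {\bf 37}, 1429--1454.

\bibitem{broder} Broder, A. Z. (1986). How hard is it to marry at random? (On the approximation of the permanent). \emph{Proc. 18th STOC}, 50--58.

\bibitem{cgvy} Chen, X., Guo, H., Vigoda, E. \& Yang, X. (2026). An $\widetilde{O}(n^3)$-time FPRAS for the permanent. arXiv:2609.20717.

\bibitem{cvy} Chen, X., Vigoda, E. \& Yang, X. (2026). Faster FPRAS for the permanent via restricted Poincar\'e inequalities and coupled flows. arXiv:2608.26599.

\bibitem{chewi} Chewi, S., Nitanda, A. \& Zhang, M. S. (2024). Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv preprint.

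\bibitem{ds} Diaconis, P. \& Stroock, D. (1991). Geometric bounds for eigenvalues of Markov chains. \emph{Ann. Appl. Probab.}, {\bf 1}, 36--61.

\bibitem{hlz} Huang, L., Lu, P. \& Zhang, C. (2016). Canonical paths for MCMC: from art to science. \emph{Proc. 27th SODA}, 514--527.

\bibitem{jw} Jasra, A. \& Wang, J. (2013). An adaptive sequential Monte Carlo algorithm for computing permanents. arXiv preprint.

\bibitem{js} Jerrum, M. \& Sinclair, A. (1989). Approximating the permanent. \emph{SIAM J. Comput.}, {\bf 18}, 1149--1178.

\bibitem{jsv} Jerrum, M., Sinclair, A. \& Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{J. ACM}, {\bf 51}, 671--697.

\bibitem{jvv} Jerrum, M., Valiant, L. \& Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. \emph{Theoret. Comput. Sci.}, {\bf 43}, 169--188.

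\bibitem{konig} K\H{o}nig, D. (1916). \"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. \emph{Math. Ann.}, {\bf 77}, 453--465.

\bibitem{liu} Liu, C. \& Meng, B. (2026). A simplified proof of the FPRAS for counting perfect matchings. arXiv:2610.26803.

\bibitem{mcq} McQuillan, C. (2013). Approximating Holant problems by winding. arXiv:1301.2880.

\bibitem{openai} OpenAI (2026). A fully polynomial randomized approximation scheme for perfect matchings in general graphs. Preprint, github.com/openai/math.

\bibitem{pitera} Pitera, J. W. \& Chodera, J. D. (2012). On the use of experimental observations to bias simulated ensembles. \emph{J. Chem. Theory Comput.}, {\bf 8}, 3445--3451.

\bibitem{roux} Roux, B. \& Weare, J. (2013). On the statistical equivalence of restrained-ensemble simulations with the maximum entropy method. \emph{J. Chem. Phys.}, {\bf 138}, 084107.

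\bibitem{sasaki} Sasaki, G. H. \& Hajek, B. (1988). The time complexity of maximum matching by simulated annealing. \emph{J. ACM}, {\bf 35}, 387--403.

\bibitem{svw} \v{S}tefankovi\v{c}, D., Vigoda, E. \& Wilmes, J. (2018). On counting perfect matchings in general graphs. \emph{Proc. LATIN 2018}, 873--885.

\bibitem{valiant} Valiant, L. G. (1979). The complexity of computing the permanent. \emph{Theoret. Comput. Sci.}, {\bf 8}, 189--201.

\bibitem{wl} Wang, F. \& Landau, D. P. (2001). Efficient, multiple-range random walk algorithm to calculate the density of states. \emph{Phys. Rev. Lett.}, {\bf 86}, 2050--2053.

\bibitem{swang} Wang, S. (2024). Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. arXiv preprint.

\end{thebibliography}

\end{document}
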